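\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\var}{\operatorname{var}}
\newcommand{\NULL}{\operatorname{NULL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\be}{\mathbf e}
\newcommand{\bj}{\mathbf j}

\begin{document}

\title{The number of visits needed to identify a locally sparse generalized function-on-function model from asynchronous longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A longitudinal response may depend on a whole covariate trajectory of which only a few values are recorded, at times other than those of the response. We study the generalized function-on-function model for such data, with a known increasing analytic link $g$, a bounded covariate with injective covariance, and independent uniform visit times. Neither the law of the trajectory nor the dependence between responses is modelled. The coefficient surface is smooth and locally sparse, in the sense that the covariate has no effect at some unknown time. Let $\kappa$ be the least order of an equation $\sum_{j=1}^{\kappa}p_jg^{(j)}=0$ whose coefficients are polynomials with $\deg p_j<j$. Provided that $p_\kappa$ has no zero on the range of the linear predictor, we prove that $M$ covariate visits per subject identify the model if and only if $M\ge\kappa$. Thus the log link needs two visits, the probit link needs three, and no fixed number suffices for the logit link. Below the threshold even the null region is unidentified. Without local sparsity, no fixed number suffices for any non-rational link. From the threshold on, an unbiased estimating equation gives an estimator that is minimax rate optimal over Sobolev classes, under a polynomial lower bound on the covariance, and that recovers the null region after thresholding.
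\end{abstract}

\section{Introduction}

The generalized function-on-function model lets the mean of a response at each time depend on the entire trajectory of a covariate. It reads
\begin{equation}\label{model}
E\{Y(t)\mid X(s),\,s\in[0,1]\}=g\Big\{\beta_0(t)+\int_0^1X(s)\beta_1(s,t)\,ds\Big\},\qquad t\in[0,1],
\end{equation}
where $\beta_0$ is an intercept, $\beta_1$ is a coefficient surface, and $g$ is a known increasing function, which we call the link. This paper determines how often the covariate must be measured on each subject for \eqref{model} to be identifiable, and how accurately it can then be estimated.

Longitudinal studies typically record $Y$ and $X$ at a few mismatched times. When the mean depends only on the current value $X(t)$, one can give kernel weights to pairs of nearby visits \citep{cao,li}. \citet{zhong} combined such weights with a sparseness penalty, and they closed by posing the problem of asynchrony and local sparsity in model \eqref{model}. Kernel weights do not solve that problem, because a few visits do not approximate an integral. Earlier work on integral predictors is mainly of three kinds. The first assumes fully observed curves \citep{ms,dou}. The second takes the identity link, for which two covariate visits suffice \citep{ymw} and for which \citet{yanyao} recently found the minimax prediction rates. The third allows sparse data and a nonlinear link, with a scalar response, but fills in the curve from a Gaussian model \citep{james,petrovich}. \citet{petrovich} point out that the moment method of the linear case is hard to carry over to other links. The obstacle is that $M$ visits reveal only $M$-dimensional marginals of $X$, whereas a nonlinear function of an integral involves moments of all orders. Measurement error models meet a similar obstacle, and classical remedies there use a polynomial regression function \citep{hausman} or a known error law \citep{stefanski,nakamura}. For a polynomial target, the covariance of a power of a latent curve, \citet{shirota} characterized the identifying designs.

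Local sparsity, meaning that a coefficient vanishes on part of its domain, has been used to make estimates easier to interpret \citep{lin,centofanti} and to exclude effects of the future on the past \citep{malfait}. We find that it is also a source of identification. Write $\eta(t)$ for the linear predictor and $\mu(t)=g\{\eta(t)\}$, and suppose that the covariate has no effect at some time $\tau$. For the log link,
\[
\mu(t)=\mu(\tau)+\int_\tau^t\mu(v)\eta'(v)\,dv,
\]
and $\mu(\tau)$ is not random. This identity is linear in $\mu$ and of degree one in $X$. Its correlation with $X(s)$ can therefore be estimated from one response visit and two covariate visits. We show that identities of this type account exactly for the links and the numbers of visits for which identification is possible.

The paper makes three contributions, all for analytic links, bounded covariates and noninformative visit times. First, we attach an order $\kappa\in\{2,3,\ldots,\infty\}$ to each link and prove that the locally sparse model is identifiable if and only if there are at least $\kappa$ covariate visits. Sufficiency requires the linear predictor to avoid finitely many singular values, and the usual links have none. Necessity holds even when the covariate is infinitely smooth, is read without error, and the response is observed continuously. Second, we prove that without local sparsity no fixed number of visits suffices for a non-rational link. Third, when there are at least $\kappa$ visits, we construct an estimator with the minimax rate over Sobolev classes, given a polynomial lower bound on the covariance. The rate is the same as for the identity link. To our knowledge, this is the first estimator of \eqref{model} with log or probit link that is consistent from a fixed number of visits without a model for the trajectories.

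Section \ref{SecMethod} constructs the estimating equation and the estimator. Section \ref{SecTheory} states the results, Section \ref{SecEx} works out the common links, and Section \ref{SecDisc} discusses the limits of the theory. All proofs are in the Supplementary Material that follows.

\section{Methodology}\label{SecMethod}

\subsection{Estimating equation}

The data $O_1,\ldots,O_n$ are independent copies of
\[
O=\{(T_j,Y_j),\ j=1,\ldots,L;\quad (S_k,W_k),\ k=1,\ldots,M\}.
\]
Here $Y_j$ is the response at time $T_j$, and $W_k$ is $X(S_k)$ or a noisy reading of it. The numbers $L,M\ge1$ are fixed, and visits are labelled in random order. For a pair $b=(b_0(t),b_1(s,t))$ let
\[
\eta_b(t)=b_0(t)+\int_0^1X(s)b_1(s,t)\,ds,
\]
so that $\mu=g(\eta_\beta)$. We scale the covariate so that $|X|\le1$, and we let $\cI$ be a known compact interval of positive length containing the linear predictor.

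The \emph{order} $\kappa$ of the link is the least integer for which $g$ solves on $\cI$ an equation
\begin{equation}\label{ode}
\sum_{j=1}^{\kappa}p_j(z)g^{(j)}(z)=0,\qquad \deg p_j<j,
\end{equation}
with real polynomials $p_j$ that are not all zero. If there is no such equation, $\kappa=\infty$.

Suppose that $\kappa\le M$. By the Leibniz rule, \eqref{ode} can be written as $\sum_{j=1}^\kappa(\wt p_jg)^{(j)}=0$, with $\deg\wt p_j<j$ and $\wt p_\kappa=p_\kappa$. Integrating $\kappa$ times from any $z_0\in\cI$ gives
\begin{equation}\label{volterra}
p_\kappa(z)g(z)+\int_{z_0}^z\Gamma(z,w)g(w)\,dw=q(z;z_0),\qquad
\Gamma(z,w)=\sum_{j=1}^{\kappa-1}\frac{(z-w)^{\kappa-j-1}}{(\kappa-j-1)!}\,\wt p_j(w).
\end{equation}
The polynomial $\Gamma$ has degree at most $\kappa-2$. The function $q$ is a polynomial in $z$ of degree at most $\kappa-1$, with coefficients that are smooth in $z_0$.

Call $(b,\tau)$ \emph{admissible} if $b$ is continuously differentiable, $b_0(t)\pm\int|b_1(s,t)|\,ds\in\cI$ for all $t$, and $b_1(\cdot,\tau)=0$. For such a pair define the residual
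\begin{equation}\label{residual}
\cR_{b,\tau}(t)=p_\kappa\{\eta_b(t)\}\mu(t)+\int_\tau^t\Gamma\{\eta_b(t),\eta_b(v)\}\eta_b'(v)\mu(v)\,dv-q\{\eta_b(t);b_0(\tau)\}.
\end{equation}
Since $\eta_b(\tau)=b_0(\tau)$, the substitution $w=\eta_b(v)$ in \eqref{volterra} shows that the residual vanishes when $\mu=g(\eta_b)$. Hence, for every bounded pair $d=(d_0,d_1)$,
\[
U(b,\tau;d)=E\int_0^1\cR_{b,\tau}(t)\eta_d(t)\,dt
\]
is zero when $b=\beta$.

The integrand is affine in $\mu$ and has degree at most $\kappa$ in $X$, so $U$ can be estimated without bias. For a polynomial in affine functionals of $X$, let $[\![\cdot]\!]$ denote the following operation: expand into monomials, and replace the $k$th factor $a+\int fX$ of each monomial by $a+f(S_k)W_k$. Different factors use different visits, as in covariance estimation for the linear model \citep{ymw,yanyao}. Put
\begin{align*}
\Psi(O;b,\tau,d)={}&Y_1[\![p_\kappa\{\eta_b(T_1)\}\eta_d(T_1)]\!]-\int_0^1[\![q\{\eta_b(t);b_0(\tau)\}\eta_d(t)]\!]\,dt\\
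&+Y_1\int_0^1\{I(T_1\le t)-I(T_1\le\tau)\}\,[\![\Gamma\{\eta_b(t),\eta_b(T_1)\}\eta_b'(T_1)\eta_d(t)]\!]\,dt .
\end{align*}
Under Assumption \ref{Aobs} below, taking expectations first given $X$ and the visit times, and then over the visit times, yields
\begin{equation}\label{unbiased}
E\Psi(O;b,\tau,d)=U(b,\tau;d).
\end{equation}
No bandwidth appears, and the visits of a subject need not be close to one another.

\subsection{Locally sparse estimator}

Let $\{d_\nu\}$ consist of the pairs $(e,0)$ and $(0,e)$, where $e$ runs through the real trigonometric basis of period two in one and in two variables, respectively. Write $|\nu|$ for the length of the frequency vector. Given the constants $r$, $\alpha$ and $D$ of Assumption \ref{Arate} below, set
\[
Q_n(b,\tau)=\sum_\nu\Big(1+\frac{|\nu|}{K}\Big)^{-2r}\Big\{\frac1n\sum_{i=1}^n\Psi(O_i;b,\tau,d_\nu)\Big\}^2,
\qquad K=\lceil n^{1/(2r+4\alpha+2)}\rceil .
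\]
Let $(\wh\beta,\wh\tau)$ minimize $Q_n$, to within $1/n$, over the admissible pairs with Sobolev norm $\|b\|_{H^r}\le D$. The time at which the covariate has no effect thus need not be known. To obtain exact zeros we use
\[
\wh\beta_1^{\lambda}=\wh\beta_1\,I(|\wh\beta_1|>\lambda_n)
\]
with a threshold $\lambda_n>0$.

\section{Theoretical results}\label{SecTheory}

We treat identification first, and then the rate of convergence and the null region. A \emph{population} is a coefficient $\beta$ together with a joint law of $X$ and $O$. Let $\NULL(f)$ be the zero set of $f$, let $\|\cdot\|$ be the $L^2$ norm, and let
\[
\|f\|_{-\alpha}=\sup\Big\{\int fh:\ h\in C_c^\infty(0,1),\ \|h\|_{H^\alpha}\le1\Big\}.
\]
The squared norm of a pair is the sum of the squared norms of its components. We use the following assumptions.

\begin{assumption}\label{Alink}
The link $g$ is real analytic on a neighbourhood of $\cI$, and $g'>0$ on $\cI$.
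\end{assumption}
\begin{assumption}\label{Areg}
If $\kappa<\infty$, equation \eqref{ode} can be chosen, and is chosen, with $p_\kappa>0$ on $\cI$.
\end{assumption}
\begin{assumption}\label{Acoef}
The pair $\beta$ is continuously differentiable, and $\beta_0(t)\pm\int|\beta_1(s,t)|\,ds\in\cI$ for all $t$.
\end{assumption}
\begin{assumption}\label{Asparse}
There is a time $\tau_0\in[0,1]$ with $\beta_1(\cdot,\tau_0)=0$.
\end{assumption}
\begin{assumption}\label{Acov}
The process $X$ is measurable, $|X|\le1$, and $\var(\int fX)>0$ for every nonzero $f\in L^2[0,1]$.
\end{assumption}
\begin{assumption}\label{Aobs}
The visit times are independent, uniform on $[0,1]$, and independent of $X$. Given $X$ and the times, $W_1,\ldots,W_M$ and the vector $(Y_1,\ldots,Y_L)$ are mutually independent and have bounded second moments, $W_k$ has mean $X(S_k)$, and $Y_j$ has mean $\mu(T_j)$.
\end{assumption}
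\begin{assumption}\label{Arate}
For integers $r\ge3$ and $\alpha\ge1$ and a constant $D$, we have $\|\beta\|_{H^r}\le D$, the second moments in Assumption \ref{Aobs} are at most $D$, and $\var(\int fX)\ge D^{-1}\|f\|_{-\alpha}^2$ for all $f\in L^2[0,1]$.
\end{assumption}

Assumption \ref{Areg} asks only that $\cI$ avoid the finitely many zeros of $p_\kappa$. Assumption \ref{Asparse} is the counterpart for \eqref{model} of the local sparsity in \citet{zhong}, with one time in place of an interval. It holds with $\tau_0=0$ for every continuous surface that vanishes for $s>t$. Injectivity in Assumption \ref{Acov} is the usual condition for identification from fully observed curves. Assumption \ref{Aobs} allows exact readings of $X$ and leaves the dependence between responses arbitrary, as model \eqref{model} does. Assumption \ref{Arate} is used only for estimation. It corresponds to covariance eigenvalues that decay no faster than $j^{-2\alpha}$.

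We say that $M$ visits \emph{identify} the model if any two populations that satisfy Assumptions \ref{Acoef}--\ref{Aobs} and give the same law of $O$ have the same $\beta$.

\begin{theorem}\label{ThmId}
Let Assumption \ref{Alink} hold.
\begin{enumerate}
\item[(i)] If $M\ge\kappa$ and Assumption \ref{Areg} holds, then $M$ visits identify the model, for every $L\ge1$.
\item[(ii)] If $M<\kappa$, they do not, for any $L$. More strongly, there are two laws of $(X,Y)$ satisfying \eqref{model} and Assumptions \ref{Acoef}--\ref{Acov}, with coefficients $\beta$ and $\wt\beta$, such that
\[
\big(\{Y(t)\}_{0\le t\le1},\ X(s_1),\ldots,X(s_M)\big)
\]
has the same distribution under both for all $s_1,\ldots,s_M$, while $\NULL(\beta_1)$ and $\NULL(\wt\beta_1)$ differ by a set of positive area. The coefficients and the paths of $X$ are infinitely differentiable, and both surfaces vanish for $s\ge t$. The response takes two values, which can be $0$ and $1$ if $0<g<1$.
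\end{enumerate}
\end{theorem}

Part (ii) excludes every method, not only those based on \eqref{volterra}. The failure cannot be blamed on measurement error, on rough paths or on sparse observation of the response. The next theorem shows that local sparsity is essential to part (i).

\begin{theorem}\label{ThmNoSparse}
Let Assumption \ref{Alink} hold, and suppose that $g$ is not a rational function. For all $L$ and $M$ there are two populations satisfying Assumptions \ref{Acoef}, \ref{Acov} and \ref{Aobs}, with $W_k=X(S_k)$, that give the same law of $O$ and whose null regions differ by a set of positive area.
\end{theorem}

For the log and probit links, a single time without covariate effect therefore lowers the required number of visits from infinity to two and three. We turn to estimation. Let $\mathcal P$ be the class of populations satisfying Assumptions \ref{Acoef}--\ref{Arate}.

\begin{theorem}\label{ThmRate}
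Let Assumptions \ref{Alink} and \ref{Areg} hold, and let $M\ge\kappa$. Then
\[
\sup_{\mathcal P}E\|\wh\beta-\beta\|^2\le Cn^{-r/(r+2\alpha+1)} .
\]
If $D$ exceeds a constant depending on $g$, $\cI$ and $\alpha$, then every estimator $\bar\beta_1$ satisfies
\[
\sup_{\mathcal P}E\|\bar\beta_1-\beta_1\|^2\ge cn^{-r/(r+2\alpha+1)},
\]
even when the supremum is restricted to populations with $W_k=X(S_k)$. The constants $C,c>0$ do not depend on $n$.
\end{theorem}

The exponent does not involve the link. At $M=\kappa$ the model passes from being unidentified to being estimable at the rate of the linear model, and no larger fixed number of visits improves that rate.

\begin{theorem}\label{ThmNull}
Let Assumptions \ref{Alink} and \ref{Areg} hold, and let $M\ge\kappa$. If $\lambda_n\to0$ and $\lambda_nK^{r-1}\to\infty$, then
\[
\NULL(\beta_1)\subset\NULL(\wh\beta_1^{\lambda})\subset\{|\beta_1|\le2\lambda_n\}
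\]
with probability tending to one uniformly over $\mathcal P$. For each population in $\mathcal P$, the area of the symmetric difference between the estimated and true null regions tends to zero in probability.
\end{theorem}

\section{Examples}\label{SecEx}

Table \ref{TabLinks} gives the order of the common links. Assumption \ref{Areg} holds for each of them on every compact interval of its domain.

\begin{table}[ht]
\caption{Number $\kappa$ of covariate visits that is necessary and sufficient for identification.}\label{TabLinks}
\begin{center}
\begin{tabular}{lllc}
\hline
Link & $g(z)$ & Equation \eqref{ode} & $\kappa$\\
\hline
Identity & $z$ & $g''=0$ & 2\\
Log & $e^z$ & $g''-g'=0$ & 2\\
Box--Cox & $(1+cz)^{1/c}$, $1+cz>0$ & $(1+cz)g''-(1-c)g'=0$ & 2\\
Probit & normal distribution function & $g'''+zg''+g'=0$ & 3\\
Cauchit & $1/2+\pi^{-1}\arctan z$ & $(1+z^2)g'''+4zg''+2g'=0$ & 3\\
Logit & $1/(1+e^{-z})$ & none & $\infty$\\
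Complementary log-log & $1-\exp(-e^z)$ & none & $\infty$\\
\hline
\end{tabular}
\end{center}
\end{table}

Since $g'>0$, no link has order one. Order two means that $g''/g'$ is a constant divided by an affine function. This fails for the probit and cauchit links, where the ratio is $-z$ and $-2z/(1+z^2)$. For the logit link, $g^{(j)}$ has a pole of order $j+1$ at each odd multiple of $\pi\mathrm i$, so the leading coefficient in \eqref{ode} would have infinitely many zeros. For the complementary log-log link, $g^{(j)}$ is $\exp(-e^z)$ times a polynomial of degree exactly $j$ in $e^z$, and the functions $z^ie^{jz}$ are linearly independent.

In general, $\kappa$ is finite exactly when $g$ is D-finite in the sense of \citet{stanley}, that is, when it solves some linear differential equation with polynomial coefficients. Indeed, if these have degree at most $k$, then $k+1$ differentiations produce an equation of the form \eqref{ode}.

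The failure of the logit link concerns model \eqref{model}, which specifies only the mean. A restriction on the dependence between responses removes it.

\begin{proposition}\label{PropLogit}
Let $g$ be the logit link and $L,M\ge2$. The law of $O$ determines $\beta$ among the populations that satisfy Assumptions \ref{Acoef}--\ref{Aobs} and in which $Y_1$ and $Y_2$ are uncorrelated given $X$ and the visit times.
\end{proposition}

\section{Conclusion and discussion}\label{SecDisc}

In the locally sparse model \eqref{model}, the number of covariate visits needed for identification is the order of a differential equation for the link, and the same number gives the optimal rate. The logit and probit links, which are nearly interchangeable with complete data, fall on opposite sides of this result.

The theory has several limits. Theorem \ref{ThmId}(ii) exhibits particular indistinguishable pairs. It does not say that every population belongs to such a pair, or that the pairs satisfy Assumption \ref{Arate}. We have not treated intervals that contain a zero of $p_\kappa$, null regions that contain no complete section $[0,1]\times\{\tau\}$, or informative visit times. Finally, the estimator uses $r$, $\alpha$ and $D$, and it minimizes a nonconvex criterion. Data-driven tuning, an algorithm with guarantees and a numerical study remain to be provided.

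\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Proofs of Theorem \ref{ThmId}(i) and Proposition \ref{PropLogit}}

\begin{lemma}\label{LemCoer}
Let Assumptions \ref{Alink}--\ref{Acov} hold with $\kappa<\infty$, let $(b,\tau)$ be admissible, and put $d=\beta-b$. There are $\zeta,c>0$, depending only on the link, $\cI$ and an upper bound for $\|b\|_{C^1}$, such that
\[
U(b,\tau;\omega^2d)\ge c\int_0^1E\eta_d(t)^2\,dt,\qquad \omega(t)=1/\cosh\{\zeta(t-\tau)\}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\mu-g(\eta_b)$. The right side of \eqref{residual} vanishes when $\mu$ is replaced by $g(\eta_b)$, so
\[
\cR_{b,\tau}(t)=p_\kappa\{\eta_b(t)\}\Delta(t)+\int_\tau^t\Gamma\{\eta_b(t),\eta_b(v)\}\eta_b'(v)\Delta(v)\,dv .
\]
Both $\eta_\beta$ and $\eta_b$ lie in $\cI$. Hence $\Delta\eta_d\ge c\eta_d^2$, $|\Delta|\le C|\eta_d|$, $p_\kappa(\eta_b)\ge c$, and the kernel of the integral is bounded. With $y(t)=\{E\eta_d(t)^2\}^{1/2}$, the Cauchy--Schwarz inequality gives
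\[
E\{\cR_{b,\tau}(t)\eta_d(t)\}\ge c_1y(t)^2-C_1y(t)\Big|\int_\tau^ty(v)\,dv\Big| .
\]
For $v$ between $\tau$ and $t$ we have $\omega(t)\le2e^{-\zeta|t-v|}\omega(v)$. Multiply the last display by $\omega(t)^2$, integrate, and apply Young's convolution inequality. The result is $U(b,\tau;\omega^2d)\ge(c_1-4C_1/\zeta)\int\omega^2y^2$. Take $\zeta=8C_1/c_1$ and use $\omega\ge e^{-\zeta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmId}(i)]
Let two populations with coefficients $\beta$ and $b$ give the same law of $O$, and choose $\tau$ with $b_1(\cdot,\tau)=0$. By \eqref{unbiased}, $\Psi(O;b,\tau,d)$ has mean zero under the second population for every $d$, and hence also under the first. Lemma \ref{LemCoer} then gives $\eta_{\beta-b}(t)=0$ almost surely, for almost every $t$. Assumption \ref{Acov} and continuity give $\beta_1=b_1$, and then $\beta_0=b_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLogit}]
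Let $\ell_1,\ell_2$ be functionals of the form $a+\int fX$ with $f$ bounded. The law of $O$ determines $E(\ell_1\ell_2)$, $E\{\mu(t)\ell_1\ell_2\}$ and $E\{\mu(t)\mu(t')\ell_1\ell_2\}$ for almost all $(t,t')$, and so for all $(t,t')$ by continuity. It therefore determines the version of $U$ built on the residual
\[
\mu(t)-g\{b_0(\tau)\}-\int_\tau^t\mu(1-\mu)\eta_b'\,dv
=\Delta(t)-\int_\tau^t\{1-\mu-g(\eta_b)\}\eta_b'\Delta\,dv ,
\]
where we used $g'=g(1-g)$. The two preceding proofs apply to this residual.
\end{proof}

\section{Proofs of Theorem \ref{ThmId}(ii) and Theorem \ref{ThmNoSparse}}

Both populations are built from a latent sequence $x$ with two special coordinates. The response depends on one of them in the first population and on the other in the second. Lemma \ref{LemCode} encodes $x$ in a smooth curve so that $M$ visits reveal only polynomials of degree $M$ in $x$. Lemma \ref{LemLaw} finds a law of $x$ under which these polynomials cannot tell the two coordinates apart. It rests on Lemma \ref{LemStab}, which is where the condition $M<\kappa$ enters. A polynomial in a sequence always involves finitely many coordinates.

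\subsection{Encoding a sequence in a curve}

\begin{lemma}\label{LemCode}
Fix $M\ge1$. There are nonzero $C^\infty$ functions $\varphi_1,\varphi_2,\ldots$, with disjoint sets $\{\varphi_i\ne0\}\subset(0,1/4)$ and with $\|\varphi_i\|_{C^k}\le C_k2^{3i/4}$ for all $k$, and there is a Markov kernel from $x\in[-1,1]^{\mathbb N}$ to $C^\infty$ functions $X$ with $|X|\le1$, such that:
\begin{enumerate}
\item[(a)] $\int X\varphi_i=x_i$ for every $i$;
\item[(b)] for all $s_1,\ldots,s_M$ and bounded measurable $h$, $E[h\{X(s_1),\ldots,X(s_M)\}\mid x]$ is a polynomial in $x$ of degree at most $M$;
\item[(c)] $\var(\int fX\mid x)>0$ for every $f\in L^2[0,1]$ outside the closed span of the $\varphi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first encode one number $x\in[-1,1]$ by random signs, using dithered rounding \citep{gray}. Let $V$ be a sum of $M$ independent uniform variables on $[-1/2,1/2]$, and let $[v]=\lfloor v+1/2\rfloor$. For $j\le M$, the $M$th derivative of $v\mapsto E([v+V]^j)$ is the $M$th central difference of $[v]^j$ with unit step. This difference is constant, because $[v+1]=[v]+1$. So $E([v+V]^j)$ is a polynomial in $v$, and its growth shows that its degree is at most $j$.

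Put $k=[(M+1)x+V]$, $y=2\{x-k/(M+1)\}$ and $N_0=4(M+1)$. Then $|y|\le1$ and $|2k|\le N_0$. Draw $N_0$ signs $\sigma_h$ uniformly among those with sum $2k$, so that
\[
x=\frac2{N_0}\sum_h\sigma_h+\frac y2 .
\]
Repeat with $y$ in place of $x$, using fresh randomness, and continue. This produces signs $\sigma_{\ell h}$, for levels $\ell\ge0$, with $x=(2/N_0)\sum_{\ell,h}2^{-\ell}\sigma_{\ell h}$.

A product of $j\le M$ distinct signs has a mean that is a polynomial in $x$ of degree at most $j$. To see this, use induction on the highest level involved, and suppose that $j_0$ of the signs have level zero. Given $k$, the mean of their product is a polynomial in $k$ of degree at most $j_0$, by the formula for hypergeometric moments. The product of the others is conditionally independent of them, and its mean is a polynomial in $y$ of degree at most $j-j_0$. Together they give a polynomial in $(x,k)$ of degree at most $j$. Averaging over $k$ preserves this bound on the degree.

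Now encode the coordinates $x_i$ independently, with signs $\sigma_{i\ell h}$. Take disjoint intervals in $(0,1/4)$, indexed by $(i,\ell,h)$, with lengths proportional to $(i+\ell)^{-3}$ and accumulating only at zero. Let $\psi_{i\ell h}$ be rescaled copies of one smooth bump, supported inside these intervals and of unit $L^2$ norm. Each of their derivatives grows polynomially in $i+\ell$. For a small constant $c_*$ set
\[
X^\circ=c_*\sum_{i,\ell,h}2^{-(i+\ell)/2}\sigma_{i\ell h}\psi_{i\ell h},\qquad
\varphi_i=\frac{2}{c_*N_0}\sum_{\ell,h}2^{(i-\ell)/2}\psi_{i\ell h}.
\]
These functions are smooth, $|X^\circ|\le1/2$, and the $\varphi_i$ obey the stated bounds. Property (a) holds for $X^\circ$ by orthonormality. Any $M$ values of $X^\circ$ depend on at most $M$ signs, and a function of $M$ signs is a multilinear polynomial in them. So (b) holds for $X^\circ$.

Let $\mathcal H$ be the orthogonal complement of the $\varphi_i$. A smooth function vanishing near zero meets only finitely many $\varphi_i$, so its projection on $\mathcal H$ is smooth. Hence $\mathcal H$ contains a dense sequence of smooth functions $f_j$. Put $X=X^\circ+\sum_jc_j\sigma_j'f_j$, with new independent symmetric signs $\sigma_j'$. Choose $c_j>0$ so small that the series is smooth and bounded by $1/2$. This preserves (a) and (b) and gives (c).
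\end{proof}

\subsection{A stability estimate}

Assume $M<\kappa$, put $m=M-1$, and fix a compact interval $\cZ\subset\cI$ of positive length. By the definition of $\kappa$ and analyticity,
\begin{equation}\label{indep}
\text{the functions } z^ig^{(j)}(z),\quad 0\le i<j\le M,\quad\text{are linearly independent on }\cZ .
\end{equation}
Choose $A\ge1$ such that $g$ is holomorphic within distance $1/A$ of $\cI$ and $|g^{(j)}|\le j!A^{j+1}$ on $\cI$ for all $j$. Identify a sequence $u=(u_1,u_2,\ldots)$ with the power series $u(\theta)=\sum_{j\ge1}u_j\theta^j$. The norm $\|u\|_R=\sum_j|u_j|R^j$ is submultiplicative. For $l\ge1$, let $B_l(z,u)$ be the coefficient of $\theta^l$ in $g\{z+u(\theta)\}$. It is a polynomial in $u_1,\ldots,u_l$.

\begin{lemma}\label{LemStab}
There are $\rho\in(0,1/(4A)]$, $\gamma\ge1$ and $C$ with the following property. Consider a finite sum
\[
\Phi(z,u)=\phi_0(z,u)+\sum_{l\ge1}\phi_l(z,u)B_l(z,u),
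\]
where $\phi_0(z,\cdot)$ is a polynomial of degree at most $m$ for each $z$, and each other $\phi_l$ is a polynomial of degree at most $m$ in $(z,u)$. If $|\Phi|\le1$ for $z\in\cZ$ and $\|u\|_1\le\rho$, then for every $l\ge M$ the coefficient of $z^iu_{j_1}\cdots u_{j_a}$ in $\phi_l$ is at most $C(l+j_1+\cdots+j_a)^\gamma$ in absolute value.
\end{lemma}

\begin{proof}
For a list $\bj=(j_1,\ldots,j_a)$ of positive integers, write $|\bj|$ for its sum and $\partial_\bj=\partial_{u_{j_1}}\cdots\partial_{u_{j_a}}$. Define $f_{ai}$ by
\[
\partial_\bj\phi_l(z,0)=\sum_{i\le m-a}z^if_{ai}(l;\bj),\qquad l\ge1 .
\]
It suffices to bound these numbers, which are symmetric in $\bj$. For a nonempty list, $\partial_\bj B_l(z,0)$ equals $g^{(a)}(z)$ if $|\bj|=l$ and is zero otherwise. So for any list $\be$ of length $N>m$, the Leibniz rule gives
\begin{equation}\label{leibniz}
\partial_\be\Phi(z,0)=\sum_{a+i\le m}z^ig^{(N-a)}(z)F_{ai}(\be),\qquad
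F_{ai}(\be)=\sum_{\bj}f_{ai}(|\be|-|\bj|;\bj).
\end{equation}
The last sum runs over the $\binom Na$ sublists of $\be$ of length $a$. Let $\Theta$ be the supremum of $|\partial_\be\Phi(z,0)|$ over $z\in\cZ$ and over lists with $m<N\le2m+1$. It is finite, since only finitely many lists give a nonzero value.

\emph{Step 1: a merging identity.} Select $a+1$ disjoint nonempty groups of entries of $\be$. For $S\subset\{1,\ldots,a+1\}$, let $\be^S$ be the list obtained by replacing each group indexed by $S$ with one entry equal to its sum. Then
\begin{equation}\label{merge}
\sum_S(-1)^{\#S}F_{ai}(\be^S)=0 .
\end{equation}
Indeed, merging preserves $|\be|$. Sort the terms of $F_{ai}(\be^S)$ by the set $G$ of groups from which the sublist takes an entry. The total for a given $G$ depends on $S$ only through $S\cap G$. Since $\#G\le a$, some group lies outside $G$, and the alternating sum cancels.

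\emph{Step 2: all lists.} We claim that
\begin{equation}\label{Fbound}
|F_{ai}(\be)|\le C\Theta N^{\gamma_0}\qquad\text{for all lists of length }N>m,
\end{equation}
with $C$ and $\gamma_0$ depending only on $g$, $\cZ$ and $M$. We use induction on $a=0,\ldots,m$.

First let $m<N\le m+1+a$. The left side of \eqref{leibniz} is at most $\Theta$, and the terms with first index $a'<a$ are at most $C\Theta$ by the induction hypothesis. Each remaining term carries a different function $z^ig^{(j)}$, with $j=N-a'\le M$ and $i\le m-a'<j$. By \eqref{indep}, their coefficients are at most $C\Theta$.

Now let $\nu=N-m-1\ge a+1$, and put $s=\lfloor\nu/(a+1)\rfloor\ge\nu/(2M)$. Since $a\le m$, we have $(a+1)(s+1)\le N$, so we can select $a+1$ disjoint groups of $s+1$ entries. Identity \eqref{merge} writes $F_{ai}(\be)$ as a signed sum of fewer than $2^M$ values at lists with lengths between $m+1$ and $N-s$. Each such reduction multiplies $\nu$ by at most $1-1/(2M)$. After $O(\log N)$ reductions all lengths lie in the range already treated, and \eqref{Fbound} follows. For $a=1$ this is a relative of the doubling argument of \citet{hyers}.

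\emph{Step 3: a bound on $\Theta$.} Let $\rho\le1/(4A)$. By \eqref{leibniz} and \eqref{Fbound}, the part of $\Phi(z,\cdot)$ that is homogeneous of degree $N>m$ is at most $C\Theta N^{\gamma_0}(A\rho)^N$ on $\|u\|_1\le\rho$. Summing over $N\ge2m+2$, we see that the Taylor polynomial of degree $2m+1$ is bounded on this ball by $1+C\Theta\rho^{2m+2}$. Restrict it to the at most $2m+1$ variables occurring in a given list, rescale by $\rho$, and use the equivalence of norms on polynomials of bounded degree in boundedly many variables. This gives
\[
\Theta\rho^{2m+1}\le C(1+\Theta\rho^{2m+2}),
\]
with $C$ independent of $\rho$ and $\Phi$. Fixing $\rho$ small enough, we obtain $\Theta\le C$.

\emph{Step 4: single coefficients.} Let $l\ge M$ and $w=l+|\bj|$. Let $\be$ consist of $\bj$ followed by $l$ ones. Its sum is $w$ and its length lies in $(m,w]$, so $|F_{ai}(\be)|\le Cw^{\gamma_0}$. The sublists that contain all entries greater than one are rearrangements of $\bj$, and they contribute a positive integer multiple of $f_{ai}(l;\bj)$. There are at most $w^m$ other terms. Each has the form $f_{ai}(l';\bj')$, where $l'\ge l$, $l'+|\bj'|=w$, and $\bj'$ has fewer entries greater than one than $\bj$. Induction on the number of such entries gives $|f_{ai}(l;\bj)|\le Cw^{\gamma_0+m^2}$.
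\end{proof}

\subsection{The latent law}

For $\xi=(\xi_1,\xi_2)\in[-1,1]^2$ write $|\xi|=\max(|\xi_1|,|\xi_2|)$ and $R(\xi)=\exp(|\xi|^{1/\gamma})$. Let
\[
\cX=\{(z,\xi,u):\ z\in\cZ,\ |\xi|\le1,\ \|u\|_{R(\xi)}\le\rho\}.
\]
This set is compact in the product topology, since $\|u\|_{R(\xi)}$ is lower semicontinuous. The dependence of $R$ on $\xi$ will absorb the polynomial factor in Lemma \ref{LemStab}. The \emph{swap} exchanges $\xi_1$ and $\xi_2$. It maps $\cX$ to itself, and we call a function \emph{odd} if the swap changes its sign.

\begin{lemma}\label{LemLaw}
Let $P_0$ be a swap-invariant probability on $\cX$. For every sufficiently small $\delta>0$ there is a probability $P\ge P_0/2$ on $\cX$ such that
\[
E_P\{\phi\,h(z)\}=0,\qquad E_P\big[\phi\,g\{z+u(\theta)+\delta\xi_1\theta^M\}\big]=0
\]
for every odd polynomial $\phi(z,\xi,u)$ of degree at most $M$, every continuous $h$, and every $\theta\in[0,1/2]$.
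\end{lemma}

\begin{proof}
Let $B_l^\delta$ be the coefficient of $\theta^l$ in $g\{z+u(\theta)+\delta\xi_1\theta^M\}$. Consider finite sums
\[
\Phi^\delta=\phi_0+\sum_{l\ge1}\phi_lB_l^\delta ,
\]
where the $\phi_l$ with $l\ge1$ are odd polynomials of degree at most $M$, and $\phi_0$ is a linear combination of products $\phi\,h(z)$ as in the statement. With $\|\cdot\|_\cX$ the supremum norm, we first show that
\begin{equation}\label{key}
\|\Phi^\delta-\Phi^0\|_\cX\le C\delta\|\Phi^0\|_\cX\qquad\text{for }\delta\le\rho e^{-M},
\end{equation}
where $C$ does not depend on the $\phi_l$.

The difference vanishes at $\xi=0$. Fix $\xi\ne0$, and write $R=R(\xi)$ and $R'=R(\xi/2)$. If $\|u\|_{R'}\le\rho$, then $(z,\lambda\xi,u)\in\cX$ for $0\le\lambda\le1/2$. Since $\Phi^0(z,\lambda\xi,u)$ is a polynomial of degree at most $M$ in $\lambda$, extrapolation to $\lambda=1$ gives
\[
|\Phi^0(z,\xi,u)|\le C\|\Phi^0\|_\cX\qquad\text{for }z\in\cZ,\ \|u\|_{R'}\le\rho .
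\]
An odd polynomial vanishes at $\xi=0$, so each of its monomials contains $\xi_1$ or $\xi_2$. For fixed $\xi$ it therefore has degree at most $m$ in $(z,u)$, and $\Phi^0(\cdot,\xi,\cdot)$ has the form required in Lemma \ref{LemStab}. Apply that lemma in the variables $v_j=R'^ju_j$, noting that $B_l(z,u)=R'^{-l}B_l(z,v)$. For $l\ge M$, the coefficient of $z^iu_{j_1}\cdots u_{j_a}$ in $\phi_l(\cdot,\xi,\cdot)$ is then at most $C\|\Phi^0\|_\cX w^\gamma R'^w$, where $w=l+j_1+\cdots+j_a$. Since
\[
w^\gamma(R'/R)^w=w^\gamma\exp\{-(1-2^{-1/\gamma})|\xi|^{1/\gamma}w\}\le C/|\xi| ,
\]
summing over the monomials yields
\begin{equation}\label{phil}
|\phi_l(z,\xi,u)|\le C\|\Phi^0\|_\cX\,R^l/|\xi|\qquad\text{for }l\ge M,\ (z,\xi,u)\in\cX .
\end{equation}
On the other hand, $B_l^\delta=B_l^0$ for $l<M$. Both $u$ and $\delta\xi_1\theta^M$ have $\|\cdot\|_R$-norm at most $\rho$, so the Taylor series of $g$ gives
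\begin{equation}\label{Bl}
\sum_lR^l|B_l^\delta-B_l^0|\le\sum_{j\ge1}A^{j+1}j(2\rho)^{j-1}\,\delta|\xi|R^M\le C\delta|\xi| .
\end{equation}
Together, \eqref{phil} and \eqref{Bl} prove \eqref{key}.

We finish by duality, as in moment-matching lower bounds \citep{lns}. The function $\Phi^0$ is odd, so $\min_\cX\Phi^0=-\|\Phi^0\|_\cX$ and $E_{P_0}\Phi^0=0$. If $C\delta\le1/2$, then \eqref{key} gives
\[
\min_\cX\,(\Phi^\delta+E_{P_0}\Phi^\delta)\le0 .
\]
Thus the functions $\Phi^\delta+E_{P_0}\Phi^\delta$ form a linear subspace of $C(\cX)$ that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some probability $P_1$ on $\cX$ annihilates this subspace. Then $P=(P_0+P_1)/2$ annihilates every $\Phi^\delta$, and in particular $\phi\,h(z)$ and $\phi B_l^\delta$. The series $g(z)+\sum_lB_l^\delta\theta^l$ converges uniformly on $\cX$, and the lemma follows.
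\end{proof}

\subsection{The two populations}

\begin{proof}[Proof of Theorem \ref{ThmId}(ii)]
Fix an interior point $z_0$ of $\cI$, and take the $\varphi_i$ from Lemma \ref{LemCode}. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. For $\epsilon\le1/2$ and $\delta\le1$ put $\theta(t)=\epsilon\chi(t-1/4)$, $\beta_0=\wt\beta_0=z_0$, and
\[
\beta_1(s,t)=\epsilon\chi(t)\varphi_1(s)+\delta\theta(t)^M\varphi_2(s)+\sum_{j\ge1}\theta(t)^j\varphi_{3+j}(s).
\]
Define $\wt\beta_1$ in the same way with $\varphi_3$ in place of $\varphi_2$. The series converges in every $C^k$, and both surfaces have $C^1$ norm at most $C\epsilon$. They vanish unless $s<1/4<t$. So Assumptions \ref{Acoef} and \ref{Asparse} hold for small $\epsilon$. On $\{\varphi_2\ne0\}\times[3/4,1]$ we have $\beta_1\ne0=\wt\beta_1$, so the null regions differ as claimed.

\emph{The covariate.} Fix a small $\epsilon$ and take $\cZ=[z_0-\epsilon,z_0+\epsilon]$. Identify a point of $\cX$ with
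\[
x=\big((z-z_0)/\epsilon,\ \xi_1,\ \xi_2,\ u_1,\ u_2,\ldots\big)\in[-1,1]^{\mathbb N}.
\]
Let $P_0$ be swap-invariant, with atoms at $0$ and at a nonzero multiple of each coordinate vector. Take $\delta$ and $P$ from Lemma \ref{LemLaw}, and let $\wt P$ be the image of $P$ under the swap. Draw $x$ from $P$ in the first population and from $\wt P$ in the second. Then draw $X$ from the kernel of Lemma \ref{LemCode}.

Assumption \ref{Acov} holds in both. Indeed, if $\var(\int fX)=0$, then $f=\sum_ic_i\varphi_i$ by (c), and $\int fX=\sum_ic_ix_i$ by (a). The atoms force all $c_i$ to vanish.

By (a), the linear predictor in the first population is
\[
\eta_\beta(t)=z_0+\chi(t)(z-z_0)+u\{\theta(t)\}+\delta\xi_1\theta(t)^M .
\]
For $t\le1/2$ it is a continuous function of $z$ alone, and for $t\ge1/2$ it has the form in Lemma \ref{LemLaw}. The predictor in the second population is its composition with the swap; call the resulting mean $\wt\mu$. For any polynomial $\phi$ of degree at most $M$, the difference between $\phi$ and its composition with the swap is odd. Lemma \ref{LemLaw} therefore gives
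\begin{equation}\label{match}
E_P\phi=E_{\wt P}\phi,\qquad E_P\{\phi\,\mu(t)\}=E_{\wt P}\{\phi\,\wt\mu(t)\}\quad\text{for all }t .
\end{equation}

\emph{The response.} Choose $y_-<g(z_0)<y_+$ and put $\pi(t)=\{\mu(t)-y_-\}/(y_+-y_-)$. The value $\pi(0)$ is not random. Let $\pi_*=\min\{\pi(0),1-\pi(0)\}$. Since $|\pi'|\le C\epsilon$, we may suppose that $\epsilon$ was chosen to make $|\pi'|\le\pi_*$. Given $x$, and independently of $X$, draw a path $Y$ with values in $\{y_-,y_+\}$ and at most one jump. An upward jump occurs at time $t$ with density $\{\pi_*+\pi'(t)\}/2$, and a downward jump with density $\{\pi_*-\pi'(t)\}/2$. The constant paths $y_+$ and $y_-$ have probabilities
\[
\pi(0)-\frac12\int_0^1(\pi_*-\pi')\qquad\text{and}\qquad1-\pi(0)-\frac12\int_0^1(\pi_*+\pi').
\]
These masses are nonnegative and sum to one, and $Y(t)=y_+$ has probability $\pi(t)$. Since $x$ is a function of $X$, model \eqref{model} holds. Use the same rule with $\wt\mu$ in the second population.

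Given $x$, the probability of any event concerning $Y$ equals $a+\int f(t)\mu'(t)\,dt$, where the number $a$ and the bounded function $f$ are nonrandom and common to both populations. By (b), the conditional probability of any event concerning $X(s_1),\ldots,X(s_M)$ is a polynomial in $x$ of degree at most $M$. The joint probabilities therefore agree, by \eqref{match} and its derivative in $t$. Taking $Y_j=Y(T_j)$ and $W_k=X(S_k)$ at independent uniform times gives Assumption \ref{Aobs} and the same law of $O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNoSparse}]
Keep $z_0$, $\cZ$ and the first three coordinates of $x$ as above. For small $\epsilon$ and $\delta$ take $\beta_0=\wt\beta_0=z_0$,
\[
\beta_1(s,t)=\epsilon\varphi_1(s)+\delta\varphi_2(s),\qquad\wt\beta_1(s,t)=\epsilon\varphi_1(s)+\delta\varphi_3(s).
\]
On $\cZ\times[-1,1]^2$ consider $\Phi^\delta=\phi_0+\phi_1g(z+\delta\xi_1)$, with odd polynomials $\phi_0,\phi_1$ of degree at most $M$. Since $g$ is not rational, the map $(\phi_0,\phi_1)\mapsto\Phi^0$ is injective. Its domain is finite dimensional, so $\sup|\phi_1|\le C\sup|\Phi^0|$, and \eqref{key} holds.

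The last paragraph of the proof of Lemma \ref{LemLaw} now gives a law of $(z,\xi)$, with atoms as before, for which \eqref{match} holds. Let the remaining coordinates of $x$ be independent symmetric signs. This preserves \eqref{match}, and Lemma \ref{LemCode} gives a covariate satisfying Assumption \ref{Acov}. Let $Y$ be constant in time, with values in $\{y_-,y_+\}$ and conditional mean $\mu$. Its conditional law is affine in $\mu$, so the two laws of $O$ agree.
\end{proof}

\section{Proofs of Theorems \ref{ThmRate} and \ref{ThmNull}}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmRate}]
\emph{Step 1: stochastic error.} Define
\[
Z_n^2=\sum_\nu\Big(1+\frac{|\nu|}K\Big)^{-2r}\sup_{b,\tau}\Big\{\frac1n\sum_{i=1}^n\Psi(O_i;b,\tau,d_\nu)-U(b,\tau;d_\nu)\Big\}^2 ,
\]
where the supremum is over admissible pairs with $\|b\|_{H^r}\le D$. These pairs are bounded in $C^1$ because $r\ge3$. Let $G=(1+|Y_1|)\prod_k(1+|W_k|)$. Then $EG^2\le C$ by conditional independence. We can write $\Psi=\Psi_1+I(T_1\le\tau)\Psi_2$, where $\Psi_1$ and $\Psi_2$ depend on $(b,\tau)$ only through $b$ and the number $b_0(\tau)$. Uniformly in $\nu$, both are bounded by $CG$ and are $CG$-Lipschitz in these two arguments, with the $C^1$ norm on $b$.

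A ball of $H^{r-1}([0,1]^2)$ has $\varepsilon$-entropy $O(\varepsilon^{-2/(r-1)})$ in the supremum norm \citep{birman}. Under any probability, the indicators $I(T_1\le\tau)$ have $L^2$ covering numbers $O(\varepsilon^{-2})$. So for each $\nu$ the functions $\Psi$ have uniform entropy $O(1/\varepsilon)$ relative to the envelope $CG$, and their uniform entropy integral is bounded. Theorem 2.14.1 of \citet{vw} bounds the $L^2$ norm of the supremum of the empirical process by a constant times this integral times the $L^2$ norm of the envelope. Each supremum in $Z_n^2$ therefore has expectation at most $C/n$, and
\begin{equation}\label{Zn}
EZ_n^2\le CK^2/n .
\end{equation}

\emph{Step 2: the equation at the estimator.} Since $U(\beta,\tau_0;\cdot)=0$, we have $Q_n(\wh\beta,\wh\tau)\le Z_n^2+1/n$. By the triangle inequality,
\[
\sum_\nu(1+|\nu|/K)^{-2r}U(\wh\beta,\wh\tau;d_\nu)^2\le\bar Z_n^2,\qquad\bar Z_n=2Z_n+n^{-1/2}.
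\]
On an interval or a square there is an extension operator that is bounded on $L^2$ and $H^r$ simultaneously \citep[Chapter VI]{stein}. After a smooth cut-off we may take the extension to have period two. So every $d\in H^r$ has an expansion $d=\sum_\nu c_\nu d_\nu$ with
\[
\sum_\nu(1+|\nu|/K)^{2r}c_\nu^2\le C(\|d\|+K^{-r}\|d\|_{H^r})^2 .
\]
As $U$ is linear and $L^2$-continuous in $d$, the Cauchy--Schwarz inequality gives $|U(\wh\beta,\wh\tau;d)|\le C\bar Z_n(\|d\|+K^{-r}\|d\|_{H^r})$. From now on let $d=\beta-\wh\beta$, so that $\|d\|_{H^r}\le2D$. Apply this bound to $\omega^2d$ and use Lemma \ref{LemCoer}:
\begin{equation}\label{pred}
\int_0^1E\eta_d(t)^2\,dt\le C\bar Z_n(\|d\|+K^{-r}).
\end{equation}
Here and in \eqref{interp}, the expectation is over $X$ with $d$ held fixed.

\emph{Step 3: interpolation.} For $f\in H^r[0,1]$ we have
\[
\|f\|\le C(K^\alpha\|f\|_{-\alpha}+K^{-r}\|f\|_{H^r}).
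\]
To see this, take a piecewise polynomial $f_K$ of degree less than $r$ on $K$ equal cells with $\|f-f_K\|\le CK^{-r}\|f\|_{H^r}$. Multiply $f_K$ on each cell by a rescaled copy of a fixed nonnegative smooth bump, and call the result $h$. Equivalence of norms on polynomials gives $\|f_K\|^2\le C\int f_Kh$, $\|h\|\le C\|f_K\|$ and $\|h\|_{H^\alpha}\le CK^\alpha\|f_K\|$. It remains to write $\int f_Kh=\int fh+\int(f_K-f)h$.

Apply this inequality to $d_1(\cdot,t)$, square, integrate over $t$, and use Assumption \ref{Arate}. Since also $|d_0(t)|\le|E\eta_d(t)|+\|d_1(\cdot,t)\|$, we obtain
\begin{equation}\label{interp}
\|d\|^2\le CK^{2\alpha}\int_0^1E\eta_d(t)^2\,dt+CK^{-2r}.
\end{equation}
With $y=K^r\|d\|$, inequalities \eqref{pred} and \eqref{interp} give $y^2\le CK^{r+2\alpha}\bar Z_n(1+y)+C$. Hence $y\le C(1+K^{r+2\alpha}\bar Z_n)$. By \eqref{Zn}, $Ey^2\le C(1+K^{2r+4\alpha+2}/n)\le C$. Thus $E\|d\|^2\le CK^{-2r}$, which is the stated rate.
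\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{ThmRate}]
Let $e_1,e_2,\ldots$ be the real trigonometric orthonormal basis of $L^2[0,1]$. Take $X=\pm e_J/2$, with a symmetric sign and an independent index $J$ whose probabilities $\pi_j$ are proportional to $j^{-2\alpha}$. Every $h\in C_c^\infty(0,1)$ satisfies $\sum_jj^{2\alpha}(\int he_j)^2\le C\|h\|_{H^\alpha}^2$. Therefore
\[
\var\Big(\int fX\Big)=\frac14\sum_j\pi_j\Big(\int fe_j\Big)^2\ge c\|f\|_{-\alpha}^2 .
\]
Fix an interior point $z_0$ of $\cI$ and a nonzero $\psi\in C_c^\infty(0,1)$. For signs $\sigma_{jl}$ let $\beta_0=z_0$ and
\[
\beta_1(s,t)=a_n\sum_{j=K+1}^{2K}\sum_{l=0}^{K-1}\sigma_{jl}\,e_j(s)\psi(Kt-l),\qquad a_n=c_*K^{-r-1/2}.
\]
Then $\|\beta_1\|_{H^r}\le Cc_*$ and $\beta_1(\cdot,0)=0$. Given $X$ and the times, let $W_k\in\{-1,1\}$ and $Y_j\in\{g(z_0)-1,g(z_0)+1\}$ be independent with the required means. For small $c_*$ and large $D$, all these populations lie in $\mathcal P$.

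Given the times, each of the finitely many outcomes has probability at least $c$. Changing one sign $\sigma_{jl}$ changes this probability by at most $C\pi_ja_n$, and only if some response time lies in $[l/K,(l+1)/K]$. The chi-squared divergence between the two laws of $O$ is thus at most
\[
C\pi_j^2a_n^2/K\le Cc_*^2K^{-2r-4\alpha-2}\le Cc_*^2/n .
\]
For small $c_*$, the two laws of the whole sample are within $1/4$ in total variation. Assouad's lemma \citep[Theorem 2.12]{tsybakov} states that, if all such distances are at most $1/2$, then for some sign vector any given estimator misclassifies at least a quarter of the signs in expectation. Estimate each sign by that of the corresponding coefficient of $\bar\beta_1$. The $K^2$ perturbations are orthogonal, so each error costs at least $ca_n^2/K$. The maximal risk is therefore at least $cKa_n^2\ge cK^{-2r}$.

To remove the measurement error, take independent uniform variables $V_0,\ldots,V_N$ on $[-1,1]$. Replace the covariate by $X^{N}(s)=\operatorname{sign}\{X(s)-V_{\lceil Ns\rceil}\}$, and read it exactly. Since $E(X^{N}\mid X)=X$, the variance bound persists. For fixed $n$, the linear predictor changes by $O(N^{-1/2})$ in root mean square. With probability $1-O(1/N)$ the covariate visits lie in distinct cells, and then the readings have the same conditional law given $X$ as before. So the laws of the sample converge in total variation to the previous ones as $N\to\infty$, and Assouad's lemma applies for large $N$.
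\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNull}]
On the unit square, the Gagliardo--Nirenberg inequality reads $\|f\|_\infty\le C\|f\|^{1-1/r}\|f\|_{H^r}^{1/r}$. With Theorem \ref{ThmRate} it gives $\|\wh\beta_1-\beta_1\|_\infty=O_p(K^{1-r})$, uniformly over $\mathcal P$. This norm is therefore at most $\lambda_n$ with probability tending to one, and on that event both inclusions hold. The symmetric difference is then contained in $\{0<|\beta_1|\le2\lambda_n\}$, whose area tends to zero.
\end{proof}

\end{document}
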